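\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sinc}{sinc}

\title{Periodic states of every order for one-bit Sigma-Delta modulation on the circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sigma-Delta modulator that runs once around a circle usually does not return to its initial state, and the mismatch limits its accuracy. Graf, Krahmer and Krause-Solberg recovered second order accuracy by adding a small constant to the signal, and asked for an update that works in arbitrary order. We show that a constant of modulus at most $1/N$ suffices for every order $m$, provided that the greedy rule is replaced by a search for a periodic orbit. For $N\ge C_\mu m^{21}$ samples of amplitude at most $\mu<1$, the quantization error of the shifted input is the $m$-th difference of a periodic state bounded by $C_\mu(Cm/(1-\mu))^m$. For fixed $\mu$, this bound is optimal up to a factor exponential in $m$. The bits do not depend on the bandwidth, and for fixed $m$ and $\mu$ they can be computed with $O(N)$ operations. The shifted signal is recovered in the uniform norm with error $O(N^{-m})$. The result extends to Cartesian grids on tori of any dimension, again with a single constant update.
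\end{abstract}

\section{Introduction}

\subsection{One-bit quantization}

In one-bit quantization, each sample $y_n$ of a signal is replaced by a sign $q_n\in\{-1,1\}$, and the signal is recovered by applying a low-pass filter to the signs. The individual errors $y_n-q_n$ are large, so one must arrange for the filter to remove them. An $m$-th order \emph{Sigma-Delta} ($\Sigma\Delta$) scheme does so by making $y-q$ the $m$-th difference of a bounded state sequence $u$. The size of $u$ then controls the reconstruction error for all bandwidths at once.

On a circle, boundedness of the state is not enough. Unless the state is also periodic, summation by parts leaves boundary terms at the point where the scheme was started. In digital halftoning, these terms appear as a seam.

\subsection{Sigma-Delta modulation on the line and on closed domains}

Stable one-bit schemes of every order on the real line were constructed by Daubechies and DeVore \cite{DD}. G\"unt\"urk \cite{Gun} obtained states of size $(Cm)^m$, which leads to exponential accuracy in the oversampling rate. The constants were improved in \cite{DGK}, and entropy arguments exclude faster than exponential decay \cite{CD,Gun,KW}.

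Boundary terms are familiar from the quantization of finite frames \cite{BPY}. They can be suppressed by changing the frame \cite{BPA} or the dual frame \cite{LPP}. Suitable duals give root-exponential accuracy \cite{KSW} and, for other forms of noise shaping, exponential accuracy \cite{CG}. One can also give the endpoint states to the decoder \cite{Wang}. These remedies are not available when the decoder is a prescribed translation invariant filter that sees only the bits. For such a decoder, the method of \cite{MV} applies on general graphs, but its guarantee is of first order.

The closest work is that of Graf, Krahmer and Krause-Solberg \cite{GKK}. They observed that with $N$ samples on the circle, an error of order $1/N$ in the mean value is unavoidable. They proved that after a constant update $\delta=O(1/N)$, a second order scheme recovers $f+\delta$ with error $O(N^{-2})$. In higher orders, their constant update still gives $O(N^{-2})$. A third order version \cite{GKK2} needs an oscillating update and additional assumptions on the bits. Recently, Krahmer and Lupoli \cite{KL} obtained first and second order bounds on the two-dimensional torus by sampling along a rank-one lattice. They point out that for the Cartesian grid it is unclear how to design a global update.

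\subsection{Our motivation and contribution}

It was left open in \cite{GKK} how to update a scheme of arbitrary order. We show that the smallest conceivable update, the one forced by the mean value, is enough if the initial state and the bits are chosen suitably. For inputs of amplitude at most $\mu<1$ and for $N\ge C_\mu m^{21}$, our contributions are as follows.

1) We find bits $q$ and an $N$-periodic state $u$ with
\[
y+\delta-q=\Delta^m u,\qquad |\delta|\le \frac1N,\qquad \|u\|_\infty\le C_\mu\Big(\frac{C_0m}{1-\mu}\Big)^m,
\]
where $C_0$ is an absolute constant (Theorem \ref{thm:main}). This is the growth in $m$ that is known on the line, and the factor $m^m$ is necessary (Proposition \ref{prop:lower}). For fixed $m$ and $\mu$, the computation takes $O(N)$ operations.

2) We deduce the uniform error bound $O(N^{-m})$ for the shifted signal. The bits are computed without knowledge of the bandwidth. If the order is matched to the oversampling rate $\lambda$ and $N\ge C_\mu\lambda^{21}$, the uniform error is exponentially small in $\lambda$. The bandwidth enters that bound only through the $L^1$ norm of the kernel (Corollary \ref{cor}).

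3) We extend the construction to the grid of $N^d$ points on the $d$-dimensional torus, with one constant update of modulus at most $N^{-d}$ (Theorem \ref{thm:torus}).

Unlike the schemes in \cite{GKK}, ours does not follow the greedy rule. The constant in its running time grows very quickly with $m$, and we make no claim of practicality.

\subsection{Organization of the paper}

Section II fixes the notation and collects tools. Section III relates periodic states to the reconstruction error and bounds their size from below. The main theorem is proved in Section IV and extended to tori in Section V. Section VI lists open questions.

\section{Preliminaries}

\subsection{Closed $\Sigma\Delta$ schemes}

We identify a sequence $p=(p_n)_{n\in\Z}$ with the series $\sum_n p_nz^n$. Products of sequences are convolutions, and $\Delta=1-z$. The restriction of $p$ to a set $W$, extended by zero, is denoted by $p|_W$. We put $\sign(0)=-1$. The letters $C,c$ denote positive absolute constants. Implied constants in $O(\cdot)$ may depend on $\mu$.

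A \emph{closed $m$-th order quantization} of an $N$-periodic sequence $\tilde y$ is a pair of $N$-periodic sequences $(q,u)$ with
\begin{equation}\label{closed}
\tilde y-q=\Delta^mu,\qquad q_n\in\{-1,1\}.
\end{equation}
Summing over a period shows that $\tilde y=y+\delta$ can have one only if
\begin{equation}\label{parity}
\sum_{n=0}^{N-1}(y_n+\delta)\in N+2\Z .
\end{equation}
We call a constant $\delta$ an \emph{admissible update} if it satisfies \eqref{parity} and $|\delta|\le1/N$. There always is one.

For finitely supported sequences, we write $p\sim p'$ if $\Delta^m$ divides $p-p'$. Equivalently, $p$ and $p'$ have the same moments of order less than $m$.

\begin{lemma}\label{lem:quot}
If $p\sim0$ is supported in an interval of $L$ integers, then $p/\Delta^m$ is supported in the same interval and $\|p/\Delta^m\|_1\le(eL/m)^m\|p\|_1$.
\end{lemma}
\begin{proof}
Shift the interval to $[0,L-1]$. The quotient is then a polynomial of degree at most $L-1-m$. The coefficients of $(1-z)^{-m}$ up to that degree are positive and sum to $\binom{L-1}{m}\le(eL/m)^m$.
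\end{proof}

The next lemma adapts G\"unt\"urk's filters with quadratically spaced taps \cite{Gun} to slightly irregular positions. Given a real number $G'\ge1$, we call $I_i=\Z\cap[iG',(i+1)G')$ the $i$-th \emph{cell}.

\begin{lemma}\label{lem:transfer}
There are an absolute integer $\sigma\ge4$ and absolute constants $0\le\beta_j\le C(1+j)^{-2}$ with $\sum_{j\ge0}\beta_j\le3/2$ such that the following holds. If $n\in I_i$ and $k_j\in I_{i+1+\sigma j^2}$ for $0\le j<m$, then $z^n\sim\sum_jd_jz^{k_j}$ with uniquely determined weights, and $|d_j|\le\beta_j$.
\end{lemma}
\begin{proof}
Put $x_j=(k_j-n)/G'\in(\sigma j^2,\sigma j^2+2)$. Lagrange interpolation gives $d_j=\prod_{l\ne j}x_l/(x_l-x_j)$. Since $(1-t)^{-1}\le e^{2t}$ for $0\le t\le1/2$, we have $|d_0|\le e^{C/\sigma}$. For distinct $j,l\ge1$,
\[
\frac{x_0}{x_j-x_0}\le\frac4{\sigma j^2},\qquad
\frac{x_l}{|x_l-x_j|}\le\frac{l^2}{|l^2-j^2|}\exp\Big(\frac2{\sigma l^2}+\frac4{\sigma(l-j)^2}\Big).
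\]
Moreover,
\[
\prod_{1\le l<m,\ l\neq j}\frac{l^2}{|l^2-j^2|}=\frac{2\,(m-1)!^2}{(m-1-j)!\,(m-1+j)!}\le2 .
\]
Hence $|d_j|\le8e^{C/\sigma}/(\sigma j^2)$ for $j\ge 1$, and it suffices to take $\sigma$ large.
\end{proof}

Let $S\subset\Z$ contain exactly one point of each cell. Choosing the $k_j$ in $S$ defines a linear \emph{transfer} $T_Sz^n=\sum_jd_jz^{k_j}$. It moves each entry forward by at least one and at most $\sigma m^2$ cells. The sequence $T_Sp$ is supported in $S$, and $T_Sp\sim p$ if $p$ is finitely supported. Furthermore,
\begin{equation}\label{transfer}
|(T_Sp)_k|\le\sum_j\beta_j\sum_{n\in I_{i-1-\sigma j^2}}|p_n|\qquad(k\in I_i).
\end{equation}

We also need a smoothing filter. Let $A=m^{-2}\big(\sum_{k=0}^{m-1}z^k\big)\big(\sum_{k=0}^{m-1}z^{-k}\big)$ and $\psi=1-(1-A)^m$. For $|\theta|\le\pi$ we have $0\le A(e^{i\theta})\le\min\{1,\pi^2/(m\theta)^2\}$, so $0\le\psi(e^{i\theta})\le\min\{1,\pi^2/(m\theta^2)\}$. Together with $A(1)=1$ and Parseval's identity, this gives
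\begin{equation}\label{psi}
\psi\sim1,\qquad \operatorname{supp}\psi\subset[-m^2,m^2],\qquad\|\psi\|_2^2\le2m^{-1/2}.
\end{equation}

\subsection{Reconstruction on the circle}

A function on $\mathbb T=\R/2\pi\Z$ is $K$-bandlimited if it is a trigonometric polynomial of degree at most $K$. Its samples are $y_n=f(2\pi n/N)$, and the oversampling rate is $\lambda=N/(2K)$. A \emph{reproducing kernel} is a function $\varphi(t)=\sum_{|k|\le2K}c_ke^{ikt}$ with $c_k=1$ for $|k|\le K$. The reconstruction from $q$ is
\[
f_q(t)=\frac1N\sum_{n=0}^{N-1}q_n\varphi\Big(t-\frac{2\pi n}N\Big).
\]
For $N>3K$, this formula returns $f$ when $q$ is replaced by $y$. The Dirichlet kernel, used in \cite{GKK}, has $\|\varphi\|_{L^1}\le C\log(K+1)$. The de la Vall\'ee Poussin kernel has $\|\varphi\|_{L^1}\le6\pi$.

\subsection{Quoted results}

We use three standard facts.

\emph{Hoeffding's inequality.} If $X_k$ are independent with mean zero and $|X_k|\le a_k$, then $\Pr(|\sum X_k|>t)\le2\exp(-t^2/(2\sum a_k^2))$.

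\emph{A weak form of Dobrowolski's theorem} \cite{Dob}. A nonzero algebraic number $\alpha$ of degree $d$ that is not a root of unity has logarithmic Weil height $\operatorname{ht}(\alpha)\ge c/d^2$.

\emph{Transference} \cite{Ban}. For a full-rank lattice in an $n$-dimensional Euclidean space, the covering radius times the length of a shortest nonzero dual vector is at most $n/2$.

\section{Error analysis for closed $\Sigma\Delta$ schemes}

For a periodic state, the boundary terms in \cite[Lemma 1]{GKK} cancel.

\begin{proposition}[Error of a closed scheme]\label{prop:error}
Suppose that \eqref{closed} holds, and let $\varphi$ be any trigonometric polynomial of degree at most $2K$. Then, for all $t$,
\[
\Big|\frac1N\sum_{n=0}^{N-1}(\tilde y_n-q_n)\varphi\Big(t-\frac{2\pi n}N\Big)\Big|\le\frac{\|\varphi\|_{L^1}}{2\pi}\Big(\frac{4\pi K}N\Big)^m\|u\|_\infty .
\]
\end{proposition}
\begin{proof}
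Periodic summation by parts moves the differences to the kernel. Up to sign, the resulting coefficient of $u_n$ is
\[
\frac1N\int_{[0,2\pi/N]^m}\varphi^{(m)}\Big(t-\frac{2\pi n}N-s_1-\dots-s_m\Big)\,ds .
\]
The moduli of these coefficients sum to at most $(2\pi)^{m-1}N^{-m}\|\varphi^{(m)}\|_{L^1}$. Bernstein's inequality $\|\varphi^{(m)}\|_{L^1}\le(2K)^m\|\varphi\|_{L^1}$ finishes the proof.
\end{proof}

The usual entropy argument \cite{CD,Gun} shows how large the state must be.

\begin{proposition}[Lower bound for the state]\label{prop:lower}
Let $N\ge8m$ and $\mu>0$. There is an $N$-periodic $y$ with $\|y\|_\infty\le\mu$ such that, for every constant $\delta$, every closed $m$-th order quantization of $y+\delta$ satisfies $\|u\|_\infty\ge\frac\mu9\big(\frac m{16\pi}\big)^m$.
\end{proposition}
\begin{proof}
Let $K=\lceil N/(8m)\rceil\le N/(4m)$. Consider the ball of radius $\mu$, in the uniform norm, in the $2K$-dimensional space of real $K$-bandlimited functions of mean zero. Suppose that for every $f$ in this ball, some shift of its samples has a closed quantization with $\|u\|_\infty\le U$.

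Apply Proposition \ref{prop:error} to the de la Vall\'ee Poussin kernel minus one, which reproduces $f$ and annihilates constants. It follows that $f$ lies within $E=4U(\pi/m)^m$ of a function determined by $q$. The ball is therefore covered by $2^N$ sets of diameter at most $2E$. Comparing volumes gives $\mu\le2E\cdot2^{N/(2K)}\le2E\cdot16^m$, that is, $U\ge\frac\mu8(\frac m{16\pi})^m$.
\end{proof}

\section{Construction of closed $\Sigma\Delta$ schemes}

We will write the quantization error as a sum of two random noise-shaped sequences and a small dither. Each of the two sequences is uniformly distributed modulo one and has finite memory. Subsection A shows that such a system forgets its initial state, which allows us to close an orbit. Subsection B constructs the dither. Subsection C constructs the two sequences so that the resulting rounding uses only two levels.

The use of two copies is inspired by the fact that two subsets of measure greater than $1/2$ add up to the whole torus; see \cite{GMR} for its application to covering radii. The relation between $\Sigma\Delta$ dynamics and dynamics on a torus goes back to \cite{GT}.

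\subsection{Closing an orbit}

For $j\in\Z/J\Z$, let $\Omega_j$ be a probability space and $\mathbb G_j=(\R/\Z)^{T_j}$ a torus with Haar measure. Suppose that we are given the following data.
\begin{itemize}
\item[(a)] Measurable maps $X_j,X_j':\Omega_{j-1}\times\Omega_j\to\mathbb G_j$ such that $X_j(s,\cdot)$ and $X'_j(s,\cdot)$ are Haar distributed for every $s\in\Omega_{j-1}$.
\item[(b)] Sets $\mathcal G_j,\mathcal G_j'\subset\Omega_{j-1}\times\Omega_j$ of product measure at least $1-\epsilon$, where $\epsilon>0$.
\item[(c)] Continuous probability densities $\nu_j$ on $\mathbb G_j$ with $\sum_Z|\widehat\nu_j(Z)|\le\Lambda$ and $|\widehat\nu_j(Z)|\le1-\gamma$ for $Z\in\Z^{T_j}\setminus\{0\}$.
\end{itemize}

\begin{lemma}\label{lem:close}
Suppose that an integer $n\ge2$ satisfies $J\ge2n$, $\Lambda(1-\gamma)^{n-1}\le1/100$ and $n\sqrt\epsilon\le1/50$. Then for arbitrary $Y_j\in\mathbb G_j$ there are $s_j,s_j'\in\Omega_j$ such that, for all $j\in\Z/J\Z$,
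\begin{equation}\label{step}
(s_{j-1},s_j)\in\mathcal G_j,\quad(s'_{j-1},s'_j)\in\mathcal G'_j,\quad
\nu_j\big(Y_j-X_j(s_{j-1},s_j)-X_j'(s'_{j-1},s'_j)\big)>0 .
\end{equation}
\end{lemma}
\begin{proof}
By (a), the last expression in \eqref{step} has integral one in each of the variables $s_j$ and $s_j'$ separately. It is thus the transition density of a Markov chain with states $\mathbf s_j=(s_j,s_j')$. Given $\mathbf s_{j-1}$, each component of $\mathbf s_j$ has the law of $\Omega_j$.

\emph{Mixing.} Expand $\nu_1,\dots,\nu_n$ in Fourier series. The density of $\mathbf s_n$ given $\mathbf s_0$ becomes
\[
k(\mathbf s_0,\mathbf s_n)=\sum_{Z=(Z_1,\dots,Z_n)}a_Z(s_0,s_n)\,a'_Z(s_0',s_n')\prod_{j=1}^n\widehat\nu_j(Z_j)e^{2\pi iZ_j\cdot Y_j},
\]
where
\[
a_Z(s_0,s_n)=\int\prod_{j=1}^ne^{-2\pi iZ_j\cdot X_j(s_{j-1},s_j)}\,ds_1\cdots ds_{n-1}
\]
and $a'_Z$ is defined in the same way from $X_j'$.

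Terms with $Z_1=0$ do not depend on $\mathbf s_0$. If $Z_j\ne0$ and $Z_{j+1}=0$ for some $j<n$, integration in $s_j$ gives $a_Z=0$. So only the terms in which every $Z_j$ is nonzero can depend on $\mathbf s_0$.

For fixed $s_0$, the vector $(X_1,\dots,X_{n-1})$ is Haar distributed. Its characters are therefore orthonormal functions of $(s_1,\dots,s_{n-1})$. Bessel's inequality gives $\sum_{Z_1,\dots,Z_{n-1}}|a_Z|^2\le1$ for every $Z_n$, $s_0$ and $s_n$, and likewise for $a_Z'$. By the Cauchy--Schwarz inequality, the terms that depend on $\mathbf s_0$ contribute at most $\Lambda(1-\gamma)^{n-1}$. Hence
\begin{equation}\label{mix}
|k(\mathbf s_0,\mathbf s_n)-k(\tilde{\mathbf s}_0,\mathbf s_n)|\le1/50\qquad\text{for all }\mathbf s_0,\tilde{\mathbf s}_0,\mathbf s_n .
\end{equation}
The same holds for the steps from $n$ to $2n$. Let $\pi_1$ be the law of $\mathbf s_n$ given some fixed $\mathbf s_0$, and let $\pi_2$ be the law of $\mathbf s_{2n}$ given some fixed $\mathbf s_n$.

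\emph{Closing.} Call $\mathbf s_j$ \emph{safe} if the section of $\mathcal G_{j+1}$ at $s_j$ and the section of $\mathcal G'_{j+1}$ at $s'_j$ both have measure at least $1-\sqrt\epsilon$. By Markov's inequality, each of the two requirements fails on a set of measure at most $\sqrt\epsilon$. Call a step \emph{valid} if it satisfies \eqref{step} and ends in a safe state. From a safe state, the next step is valid with probability at least $1-4\sqrt\epsilon>0$.

Write $\mathbf s_0\to\mathbf s_n$ if the integral defining the $n$-step density is positive when restricted to paths of valid steps. Such a path then exists. Define $\mathbf s_n\to\mathbf s_{2n}$ likewise. For every safe $\mathbf s_0$, \eqref{mix} yields
\begin{equation}\label{reach}
\pi_1\{\mathbf s_n:\mathbf s_0\to\mathbf s_n\}\ge1-4n\sqrt\epsilon-1/50\ge0.9 .
\end{equation}
In particular, the safe states have $\pi_1$-measure at least $0.9$. By the same argument, each of them reaches a set of $\pi_2$-measure at least $0.9$. Fubini's theorem provides a single safe state $\mathbf s_{2n}$ for which $\mathcal E=\{\mathbf s_n:\mathbf s_n\to\mathbf s_{2n}\}$ satisfies $\pi_1(\mathcal E)\ge0.8$.

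Continue from this state by valid steps to a safe state $\mathbf s_J$, and put $\mathbf s_0=\mathbf s_J$. By \eqref{reach}, we have $\mathbf s_0\to\mathbf s_n$ for some $\mathbf s_n\in\mathcal E$. This closes the path.
\end{proof}

\subsection{The dither}

From now on, $\mu\in(0,1)$ is fixed and $m$ is sufficiently large in terms of $\mu$. The notation $o(\cdot)$ refers to $m\to\infty$.

Let $L=20m^2$ and $h=\lfloor L^{1/19}\rfloor$. We use the pigeonhole argument of Siegel's lemma. There are $(h+1)^L$ polynomials of degree less than $L$ with coefficients in $\{0,\dots,h\}$. The vector of their first $m$ Taylor coefficients at $z=1$ takes at most $(h+1)^mL^{m(m+1)/2}<(h+1)^L$ values. Subtracting two polynomials with the same vector and removing a power of $z$, we obtain $P\in\Z[z]$ with
\begin{equation}\label{P}
P\sim0,\qquad P(0)\ne0,\qquad\deg P<L,\qquad\|P\|_1\le L^{20/19}.
\end{equation}
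Factor $P=RD$ in $\Z[z]$, where $R(0)=1$, all zeros of $R$ are roots of unity, and no zero of $D$ is. Then $\Delta^m$ divides $R$, and both $R$ and $R/\Delta^m$ have $\ell^1$ norm at most $2^L$.

Identify $\R^T$ with the polynomials of degree less than $T$. The \emph{dither} is the random vector $Dw+w'$. Here $\deg w<T-\deg D$ and $\deg w'<T$, and all coefficients are independent. Those of $w$ are uniform on $[-m^{-5/2},m^{-5/2}]$. Each coefficient of $w'$ is a sum of two independent variables that are uniform on $[-e^{-L},e^{-L}]$.

\begin{lemma}\label{lem:dither}
If $T\ge m^7$, the dither modulo one has a continuous density $\nu$ with $\sum_Z|\widehat\nu(Z)|\le e^{LT}$ and $|\widehat\nu(Z)|\le1-cm^{-5}$ for $Z\ne0$.
\end{lemma}
\begin{proof}
With $\sinc t=(\sin t)/t$,
\[
\widehat\nu(Z)=\prod_{0\le k<T-\deg D}\sinc\Big(2\pi m^{-5/2}\sum_lD_lZ_{k+l}\Big)\prod_{0\le k<T}\sinc^2(2\pi e^{-L}Z_k).
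\]
Parseval's identity gives $\sum_{k\in\Z}\sinc^2(2\pi e^{-L}k)=e^L/2$, which proves continuity and the first bound. The second bound holds if one of the integers $\sum_lD_lZ_{k+l}$ is nonzero. Suppose that they all vanish. It is then enough to show that $\|Z\|_\infty\ge e^L$.

Extend $Z$ by the recurrence to a rational sequence on $\Z$. Its minimal recurrence has some order $d$ with $1\le d<L$, and the characteristic roots $\alpha_1,\dots,\alpha_d$ are zeros of $D$. The Hankel matrices $\mathsf H_k=(Z_{k+i+j})_{0\le i,j<d}$ satisfy $\mathsf H_k=\mathsf C^k\mathsf H_0$, where $\mathsf C$ is the companion matrix. A nonzero vector in the kernel of $\mathsf H_0$ would give a shorter recurrence, so $\mathsf H_0$ is invertible.

For $k=T-2L$, both $\mathsf H_0$ and $\mathsf H_k$ consist of entries of the original vector $Z$. Thus
\[
\det(x\mathsf H_0-\mathsf H_k)=\det\mathsf H_0\prod_{i=1}^d(x-\alpha_i^k)
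\]
is a nonzero integer polynomial, of modulus at most $(2d\|Z\|_\infty)^d$ on $|x|=1$. The heights of its roots sum to at most the logarithm of its Mahler measure. Since $\operatorname{ht}(\alpha_i^k)=k\operatorname{ht}(\alpha_i)$, Dobrowolski's theorem gives
\[
\log(2L\|Z\|_\infty)\ge c(T-2L)/L^2\ge c'm^3 .
\]
For large $m$ this implies $\|Z\|_\infty\ge e^L$.
\end{proof}

Convolution with $R$ is singular on $N$-periodic sequences at those zeros of $R$ that are $N$-th roots of unity. The constant update takes care of the zero $z=1$. The following lemma deals with the others.

\begin{lemma}\label{lem:range}
Let $N\ge m^{21}$, and let $x$ be a real $N$-periodic sequence whose sum over a period is an integer. There are real $N$-periodic sequences $\kappa,Y,v$, with $\kappa$ integer valued, such that
\[
x+\Delta^mv=\kappa+RY,\qquad\|v\|_\infty\le m^m,\qquad\|\Delta^mv\|_\infty\le1/m .
\]
For fixed $m$, the sequence $\kappa$ can be computed from $x$ with $O(N)$ operations.
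\end{lemma}
\begin{proof}
Let $\mathcal Z=\{\omega\ne1:\omega^N=1,\ R(\omega)=0\}$ and $c_\omega=\max\{1,(m|1-\omega|)^{-m}\}$. If $\mathcal Z$ is empty, the lattice step below is vacuous. Equip the real space $\{b\in\mathbb C^{\mathcal Z}:b_{\bar\omega}=\overline{b_\omega}\}$ with the norm $(\sum c_\omega^2|b_\omega|^2)^{1/2}$. Since $\prod_{\omega\in\mathcal Z}(z-\omega)$ is a monic integer polynomial, the set
\[
\Gamma=\{(p(\omega))_{\omega\in\mathcal Z}:p\in\Z[z],\ p(1)=0\}
\]
is a full-rank lattice in this space. A basis is given by the polynomials $(1-z)z^j$, $0\le j<|\mathcal Z|$.

Let $a\neq 0$ belong to the dual lattice for the pairing $\sum a_\omega b_\omega$. Then $Z_n=\sum_\omega a_\omega(\omega^n-1)$ is an $N$-periodic integer sequence, and $a_\omega=N^{-1}\sum_{n=0}^{N-1}Z_n\omega^{-n}$. In particular, the coefficients that belong to roots of the same order are Galois conjugate.

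Choose $\omega$ of maximal order $d$ subject to $a_\omega\ne0$. Let $\sum_nQ_nz^n=\prod(z-\omega')$, where $\omega'\ne\omega$ runs through all roots of unity of order at most $d$. The number
\[
\sum_nQ_nZ_n=a_\omega\prod_{\omega'}(\omega-\omega')
\]
is an algebraic integer. The factors with $(\omega')^d=1$ have product $d\omega^{-1}$. For every other factor, the order of $\omega'/\omega$ is not a prime power, since otherwise the order of $\omega'$ would divide $d$. These factors are therefore units. It follows that $da_\omega$ is a nonzero algebraic integer, so the geometric mean of $|a_\omega|$ over the primitive $d$-th roots is at least $1/d$.

Next, $|1-e^{2\pi ij/d}|\ge4|j|/d$ for $|j|\le d/2$. The sum of $\log c_\omega$ over the primitive $d$-th roots is thus at most
\[
2m\sum_{j\ge1}\log^+\frac d{4mj}\le\frac d2 .
\]
Euler's function satisfies $\phi(d)\ge d/\log_2(2d)$. Hence the geometric mean of these $c_\omega$ is at most $2d$. Also $\phi(d)\le L$, which gives $d=O(m^2\log m)$. The dual norm of $a$ is therefore at least $\max_\omega|a_\omega|/c_\omega\ge1/(2d^2)\ge m^{-5}$. By transference, $\Gamma$ has covering radius at most $Lm^5$.

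Write $\hat x(\omega)=\sum_{n=0}^{N-1}x_n\omega^n$. Let $p$, of degree at most $|\mathcal Z|$, represent a point of $\Gamma$ nearest to $(\hat x(\omega)-\hat x(1))_\omega$. Let $\kappa$ be the $N$-periodization of the integer polynomial $\hat x(1)+p$, and put
\[
v_n=\frac1N\sum_{\omega\in\mathcal Z}\frac{\hat\kappa(\omega)-\hat x(\omega)}{(1-\omega)^m}\,\omega^{-n}.
\]
We have $c_\omega|\hat\kappa(\omega)-\hat x(\omega)|\le Lm^5$ and $L^2m^5/N\le1/m$, which gives both bounds on $v$. The discrete Fourier transform of $x+\Delta^mv-\kappa$ vanishes on $\mathcal Z\cup\{1\}$, so this sequence has the form $RY$.

Finally, for fixed $m$ there are only finitely many possible lattices $\Gamma$. Once the values $\hat x(\omega)$ are known, a nearest point is found by rounding coordinates and searching a fixed finite set.
\end{proof}

\subsection{A randomized modulator}

\subsubsection*{Layout}
Put
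\[
B=400,\qquad G=2\Big\lceil\frac{36B}{1-\mu}\Big\rceil,\qquad\ell=3\sigma m^2,\qquad\eta=m^{-1/8}.
\]
Let $J=\lfloor N/(3m^5\ell G)\rfloor$, and assume $J\ge3$. We use cells of spacing $G'=N/(3m^5\ell J)\in[G,2G]$, so each cell has between $G$ and $2G$ points. Group the cells into consecutive \emph{windows} $W_i$ of $\ell$ cells, and the windows into consecutive \emph{blocks} of $3m^5$ windows. A period consists of exactly $J$ blocks. Each block has at least $m^7$ and at most $O(m^7)$ points.

The first $6B$ points of each cell are \emph{reserved} and are divided into six groups of $B$ points. The remaining points are \emph{free}. For $1\le j\le G/2$, let $S_j$ consist of the $j$-th free point of every cell. We construct a sequence $e$ using groups $0,1,2$. A second sequence $e'$ is constructed in the same way, from its own random input, using groups $3,4,5$.

\subsubsection*{The sequence $e$}
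Let $s$ be $N$-periodic, with entries over one period that are independent and uniform on $[-1/2,1/2]$. In each cell and each of the groups $0,1,2$, call the first point that maximizes $|s_n|$ \emph{active}. Put $\tilde s_n=s_n-\frac12\sign(s_n)$ at active points and $\tilde s_n=s_n$ elsewhere.

For each window $W_i$, we cancel the first $m$ moments of $\tilde s|_{W_i}$ by a short run of a greedy modulator. Let $A_i$ be the set of active points of group $i\bmod3$ in $W_{i-1}\cup W_i\cup W_{i+1}$. These sets partition the active points. Let $T^{(i)}$ be the transfer to the set that consists of $A_i$ and of the points of $S_1$ outside these three windows.

Put $\xi^{(i)}=\psi\,(\tilde s|_{W_i})$. If $\|\xi^{(i)}\|_\infty>1/(12G)$, we say that window $i$ \emph{overloads} and replace $\xi^{(i)}$ by zero. In either case, $T^{(i)}\xi^{(i)}$ is supported in $A_i$, and by \eqref{transfer} it is bounded by $1/4$. Define sequences $b^{(i)},v^{(i)}$ supported in $A_i$ by running through $k\in A_i$ in increasing order:
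\begin{equation}\label{greedy}
t_k=\big(T^{(i)}\xi^{(i)}+T^{(i)}v^{(i)}\big)_k,\qquad b^{(i)}_k=\tfrac12\sign(t_k),\qquad v^{(i)}_k=t_k-b^{(i)}_k .
\end{equation}
If $t_k=0$, we take $b_k^{(i)}=\frac12\sign(s_k)$ instead. Induction and \eqref{transfer} give $|t_k|\le\frac14+\frac34$ and $|v_k^{(i)}|\le\frac12$.

Let $h^{(i)}$ be the part of $T^{(i)}v^{(i)}$ outside $A_i$. This is the feedback still pending when the run stops. It lies in the first $\sigma m^2$ cells of $W_{i+2}$. By \eqref{transfer}, its entry in the $k$-th of these cells has modulus at most $\frac12\sum_{1+\sigma j^2\ge k}\beta_j=O(k^{-1/2})$. Hence $\|h^{(i)}\|_2^2=O(\log m)$. We spread it out by setting
\[
r^{(i)}=T_{S_1}\big(\psi h^{(i)}\big).
\]
This sequence is supported on free points of $W_{i+1}\cup W_{i+2}$. By \eqref{transfer} and \eqref{psi},
\[
\|r^{(i)}\|_\infty\le3G\|\psi\|_2\|h^{(i)}\|_2=o(\eta).
\]
Equation \eqref{greedy} says that $T^{(i)}\xi^{(i)}-b^{(i)}-h^{(i)}=v^{(i)}-T^{(i)}v^{(i)}$, and the right side is $\sim0$. Consequently,
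\begin{equation}\label{piece}
p^{(i)}:=\tilde s|_{W_i}-b^{(i)}-r^{(i)}\sim0\qquad\text{unless window $i$ overloads.}
\end{equation}

Set $e=\sum_ip^{(i)}$ and $r=\sum_ir^{(i)}$. These sequences are $N$-periodic, and $e-(s-r)$ is integer valued. Moreover,
\begin{equation}\label{size}
|e_n|\le\begin{cases}1-|s_n|&\text{at active points},\\ 1/2&\text{at all other reserved points},\\1/2+o(\eta)&\text{at free points}.\end{cases}
\end{equation}
The sequences $b^{(i)}$ and $r^{(i)}$ depend only on $s$ in $W_i$ and at the reserved points of $W_{i\pm1}$. Thus $e|_{W_i}$ depends only on $s$ in the six windows $W_{i-3},\dots,W_{i+2}$. By our rule for ties, replacing $s$ by $-s$ replaces $e$ by $-e$ almost surely. Hence $e_n$ has mean zero.

\subsubsection*{Adding the zeros of $R$}
Let $M=12G\ell$. Points at distance at least $M$ lie in windows whose indices differ by at least six. With $\tau=m^{-5/2}$, define
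\[
\chi(z)=(1-z)\sum_{0\le k<\tau^{-1}\log(1/\tau)}(e^{-\tau}z)^k,\qquad H(z)=\prod_{R(\omega)=0}\chi\big((z/\omega)^M\big),
\]
where zeros are counted with multiplicity. Then $H$ is a real polynomial in $z^M$ that is divisible by $R$, with $H(0)=1$ and $\deg H=O(m^{13/2}\log m)$.

On the unit circle, $|1-e^{-\tau}z|^2\ge e^{-\tau}|1-z|^2$, so $|\chi|\le e^{\tau/2}(1+\tau)\le e^{2\tau}$. Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{H}
\|H-1\|_2^2\le e^{4L\tau}-1=O(m^{-1/2}),\qquad\|H\|_1=O(m^4).
\end{equation}
Let $F=H/R$. It agrees with the power series $1/R$ below degree $M$. Hence $F_0=1$, and $F_k\in\Z$ for $k<M$.

\begin{lemma}\label{lem:haar}
Modulo one, the restriction of $Fe$ to a block depends only on $s$ in that block and the preceding one. For any fixed values of $s$ in the preceding block, it is Haar distributed.
\end{lemma}
\begin{proof}
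The sequence $r|_{W_i}$ vanishes at reserved points. It depends only on $s$ in earlier windows and at the reserved points of $W_i$. Fix $s$ in the earlier windows, and reveal first the reserved and then the free entries in $W_i$. This shows that $e=s-r$ modulo one is Haar distributed on $W_i$, and that it does not depend on later windows.

For $n\in W_i$, write
\[
(Fe)_n=\sum_{k<M}F_ke_{n-k}+\sum_{k\ge M}F_ke_{n-k}.
\]
The second sum is determined by the windows up to $W_{i-4}$. The first sum has integer coefficients, so modulo one it involves only $e$ modulo one. On $W_i$, therefore, $Fe$ modulo one arises from $e$ modulo one by a unitriangular integer matrix and a translation determined by earlier windows. Both operations preserve Haar measure. Applying this to the windows of a block in turn proves the distributional claim.

The dependence reaches back over at most $\deg F+M=o(m^7)$ points, which is less than a block.
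\end{proof}

We call $s$ \emph{good} if no window overloads, $|s_n|\ge\eta$ at every active point, and $\|(H-1)e\|_\infty\le\eta/4$. Each individual condition involves at most two consecutive blocks, and we assign it to such a pair.

\begin{lemma}\label{lem:good}
The conditions assigned to one pair of blocks hold with probability $1-O(m^{-43})$.
\end{lemma}
\begin{proof}
There are $O(m^7)$ conditions. The condition at an active point fails with probability $(2\eta)^B=O(m^{-50})$.

Given the moduli $|s_n|$, the variables $\tilde s_n$, $n\in W_i$, are independent, symmetric and bounded by $1/2$. By Hoeffding's inequality, \eqref{psi} and a union bound over the support of $\xi^{(i)}$, a window overloads with probability $O(m^2\exp(-c\sqrt m/G^2))$.

Finally, $((H-1)e)_n=\sum_{k\ge1}H_{kM}e_{n-kM}$. The variables $e_{n-kM}$ in this sum depend on disjoint sets of windows, have mean zero, and are bounded by one. By Hoeffding's inequality and \eqref{H}, the condition at $n$ fails with probability at most $2\exp(-cm^{1/4})$.
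\end{proof}

\subsection{The main result}

We count arithmetic operations, comparisons and roundings of real numbers at unit cost.

\begin{theorem}[Constant update for $m$-th order $\Sigma\Delta$]\label{thm:main}
There is an absolute constant $C_0\ge1$, and for every $\mu\in(0,1)$ a constant $C_\mu$, with the following property. Let $m\ge1$ and $N\ge C_\mu m^{21}$. Let $y$ be $N$-periodic with $\|y\|_\infty\le\mu$, and let $\delta$ be an admissible update. Then there are $N$-periodic sequences $q$ and $u$ with $q_n\in\{-1,1\}$ and
\begin{equation}\label{main}
y+\delta-q=\Delta^mu,\qquad\|u\|_\infty\le C_\mu\Big(\frac{C_0m}{1-\mu}\Big)^m .
\end{equation}
For fixed $m$ and $\mu$, such sequences can be computed deterministically with $O(N)$ operations.
\end{theorem}
\begin{proof}
It suffices to treat $m\ge m_0(\mu)$. Smaller orders follow by replacing $u$ with $\Delta^{m_0-m}u$ and increasing $C_\mu$.

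\emph{Step 1: clearing the reserved points.} Let $x^0=(y+\delta)/2$, and let $x^{\rm res}$ be its restriction to the reserved points. Put
\[
x=x^0-x^{\rm res}+\frac2G\sum_{j=1}^{G/2}T_{S_j}x^{\rm res}.
\]
Then $x$ vanishes at the reserved points. By \eqref{transfer},
\begin{equation}\label{x}
\|x\|_\infty\le\frac\mu2+\frac1{2N}+\frac{9B}G\le\frac12-\frac{1-\mu}4 .
\end{equation}
Splitting $x^{\rm res}$ into windows writes $x^0-x$ as the sum of a periodic family of sequences, one for each window. The $i$-th of them is $\sim0$, is bounded by $2$, and is supported in $W_{i-1}\cup\dots\cup W_{i+2}$. By Lemma \ref{lem:quot}, any sum of this kind is the $m$-th difference of an $N$-periodic sequence bounded by
\begin{equation}\label{U}
O(m^2)\,(CGm)^m .
\end{equation}
By \eqref{piece}, the same holds for $e$ whenever $s$ is good.

In particular, $x$ and $x^0$ have the same sum over a period. By \eqref{parity}, the sum of $x-\frac12$ is an integer, where $\frac12$ denotes the constant sequence. Lemma \ref{lem:range} gives
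\begin{equation}\label{range}
x+\Delta^mv=\tfrac12+\kappa+RY .
\end{equation}

\emph{Step 2: closing the orbit.} We apply Lemma \ref{lem:close}. Let $\Omega_j$ be the cube of values of $s$ in block $j$. Let $X_j,X_j',Y_j$ be the restrictions of $Fe,Fe',Y$ to that block, modulo one. Let $\mathcal G_j,\mathcal G'_j$ be given by the goodness conditions for the two copies, and let $\nu_j$ be the density of the dither on the block.

By Lemmas \ref{lem:dither}, \ref{lem:haar} and \ref{lem:good}, assumptions (a)--(c) hold with
\[
\epsilon=O(m^{-43}),\qquad\gamma=cm^{-5},\qquad\log\Lambda=O(m^9).
\]
Thus there is an $n=O(m^{14})$ with $\Lambda(1-\gamma)^{n-1}\le1/100$, and $n\sqrt\epsilon=o(1)$. If $C_\mu$ is large enough, $N\ge C_\mu m^{21}$ implies $J\ge2n$.

A point where $\nu_j$ is positive is a possible value of the dither modulo one. We therefore obtain good inputs $s,s'$ and $N$-periodic sequences $w,w',Q$, with $Q$ integer valued, such that
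\[
Fe+Fe'+Dw+w'=Y-Q,\qquad\|w\|_\infty\le m^{-5/2},\qquad\|w'\|_\infty\le2\exp(-L).
\]
Multiplying by $R$ and using \eqref{range}, we see that
\begin{equation}\label{q}
\frac q2:=x+\Delta^mv-He-He'-Pw-Rw'=\frac12+\kappa+RQ .
\end{equation}
So every $q_n$ is an odd integer.

\emph{Step 3: only two levels occur.} By Lemma \ref{lem:range}, \eqref{P} and $\|R\|_1\le2^L$, the sequences $\Delta^mv$, $Pw$ and $Rw'$ are $o(\eta)$ uniformly. Goodness now gives
\[
|q_n|/2\le|x_n|+|e_n|+|e'_n|+\eta/2+o(\eta).
\]
At a free point, the right side is at most $\frac32-\frac{1-\mu}4+o(1)$, by \eqref{size} and \eqref{x}. At a reserved point we have $x_n=0$, and the point is active for at most one of the two copies. There \eqref{size} bounds the right side by $\frac32-\frac\eta2+o(\eta)$. In both cases $|q_n|<3$, so $q_n=\pm1$.

\emph{Step 4: the state.} By \eqref{q},
\[
\tfrac12(y+\delta-q)=(x^0-x)-\Delta^mv+He+He'+Pw+Rw'.
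\]
Each term is the $m$-th difference of an $N$-periodic sequence. For $x^0-x$, that sequence is bounded by \eqref{U}. For $He$ and $He'$, it is bounded by $\|H\|_1$ times \eqref{U}. For $\Delta^mv$, the bound is $m^m$. For $Pw$ it is $(Cm)^m$, by Lemma \ref{lem:quot}, and for $Rw'$ it is $1$. Since $G\le C/(1-\mu)$ and fixed powers of $m$ are $O(2^m)$, we obtain \eqref{main}.

\emph{Step 5: the algorithm.} The random construction serves only to prove existence. Compute $x$ and $\kappa$, and then an $N$-periodic solution $Y^0$ of
\[
\Delta^mY^0=x^0-\tfrac12-\kappa .
\]
The right side has sum zero, so $Y^0$ is obtained by $m$ cumulative sums, each followed by removal of the mean. All this takes $O(N)$ operations.

By \eqref{q}, the state $u$ above differs from $2Y^0-2(R/\Delta^m)Q$ by a constant. After adding a constant of modulus at most one to $u$, and enlarging $C_\mu$, we thus have a solution of \eqref{main} with $u_n\in2Y^0_n+2\Z$ for all $n$.

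Let $U$ be the bound in \eqref{main}. At each time $n$, there are at most $(U+1)^m$ vectors $(u_{n-m+1},\dots,u_n)$ that satisfy these congruences and are bounded by $U$. Join a vector at time $n-1$ to one at time $n$ if their common entries agree and $y_n+\delta-(\Delta^mu)_n\in\{-1,1\}$. We have shown that this graph contains a closed path running once around the circle. Every such path solves \eqref{main}. Dynamic programming from each possible initial vector finds one with $O(N)$ operations.
\end{proof}

The search in Step 5 is a periodic form of trellis noise shaping, which is known in engineering \cite{Kato}. The theorem guarantees that a trellis whose width does not depend on $N$ contains a closed path.

\begin{corollary}[Reconstruction error]\label{cor}
Let $f$ be real and $K$-bandlimited with $\|f\|_{L^\infty}\le\mu<1$. Let $N>3K$, let $\varphi$ be a reproducing kernel, and let $\delta$ be an admissible update for the samples of $f$. If $N\ge C_\mu m^{21}$, the bits of Theorem \ref{thm:main} satisfy
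\[
\|f+\delta-f_q\|_{L^\infty}\le C_\mu\|\varphi\|_{L^1}\Big(\frac{4\pi C_0\,mK}{(1-\mu)N}\Big)^m .
\]
If $N\ge C_\mu\lambda^{21}$, a suitable order gives $\|f+\delta-f_q\|_{L^\infty}\le C'_\mu\|\varphi\|_{L^1}\exp(-c(1-\mu)\lambda)$.
\end{corollary}
\begin{proof}
The first bound follows from Theorem \ref{thm:main} and Proposition \ref{prop:error}. For the second, take $m=\lfloor(1-\mu)\lambda/(6\pi C_0)\rfloor\le\lambda$, so that the expression in parentheses is at most $1/3$. If this value of $m$ is zero, take $m=1$ and adjust the constant.
\end{proof}

\section{Extension to the torus}

On a Cartesian grid, different rows need different updates. We choose the row sums so that these updates are themselves noise shaped in the remaining directions. Let $\Delta_i$ denote the difference in the $i$-th coordinate.

\begin{theorem}[Constant update on $\mathbb T^d$]\label{thm:torus}
For every $\mu\in(0,1)$ and $d\ge1$ there is a constant $C_{\mu,d}$ with the following property. Let $m\ge 1$, $N\ge C_{\mu,d}m^{21}$ and $y:(\Z/N\Z)^d\to[-\mu,\mu]$. Then there are a constant $\delta$ with $|\delta|\le N^{-d}$, an array $q$ of signs, and real arrays $u^{(1)},\dots,u^{(d)}$ on $(\Z/N\Z)^d$ such that
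\[
y+\delta-q=\sum_{i=1}^d\Delta_i^mu^{(i)},\qquad\|u^{(i)}\|_\infty\le C_{\mu,d}\Big(\frac{8C_0m}{1-\mu}\Big)^m .
\]
If $\sum y\in N^d+2\Z$, one can take $\delta=0$.
\end{theorem}
\begin{proof}
The case $d=1$ is Theorem \ref{thm:main}. Let $d\ge2$, and choose $\delta$ of least modulus with $\sum(y+\delta)\in N^d+2\Z$. Write the sums of $y+\delta$ along the first coordinate as $N+2k+2\theta$. Here $k$ and $\theta$ are arrays on $(\Z/N\Z)^{d-1}$, with $k$ integer valued and $\|\theta\|_\infty\le1/2$.

The sum of $\theta$ is an integer. Hence, for some $\varepsilon\in\{0,N^{1-d}\}$, both $\theta+\varepsilon$ and $\theta-\varepsilon$ have their sum in $N^{d-1}+2\Z$. Apply the induction hypothesis to these two arrays, with amplitude $3/4$ and no update. The average $k'$ of the two resulting sign arrays is integer valued, and
\[
\theta-k'=\sum_{i=2}^d\Delta_i^m\bar u^{(i)},
\]
where $\bar u^{(i)}$ are the averaged states.

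The array $y'=y+\delta-\frac2N(\theta-k')$ has row sums $N+2k+2k'$, and $\|y'\|_\infty\le\mu+4/N\le(1+\mu)/2$. Theorem \ref{thm:main}, applied to every row with no update, gives $y'-q=\Delta_1^mu^{(1)}$. It remains to put $u^{(i)}=\frac2N\bar u^{(i)}$ for $i\ge2$. Throughout the induction, Theorem \ref{thm:main} is used only with amplitudes at most $\max\{(1+\mu)/2,7/8\}$. This gives the stated bound.
\end{proof}

Applying Proposition \ref{prop:error} in each coordinate, we conclude that a bandlimited $f$ on $\mathbb T^d$ with $\|f\|_{L^\infty}\le\mu<1$ has a one-bit representation whose tensor product reconstruction is uniformly within $O(N^{-m})$ of $f+\delta$. Here the implied constant depends on $m$, $\mu$, $d$ and the kernel.

\section{Conclusions and future work}

For amplitudes below one and $N\ge C_\mu m^{21}$, the parity condition \eqref{parity} is the only obstruction to closing a one-bit scheme of order $m$ on the circle. The state can be kept as small as on the line, up to a factor exponential in $m$. A single constant update also suffices on Cartesian grids in higher dimensions.

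The exponent $21$ comes from our proof and was not optimized. We have not determined the best base in the bound \eqref{main}, or its exact dependence on $\mu$. It would be particularly useful to find a closing procedure whose cost is polynomial in $m$, and to treat closed surfaces without a group structure.

\end{document}
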